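# Guarantees for Alternating Least Squares on Arbitrary Tensors from a Degenerate Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Least Squares (ALS) is the standard heuristic for approximating a tensor by a sum of rank-one terms. Arvanitakis, Srinivas and Vijayaraghavan (NeurIPS 2025) showed that with $k=O(r^2)$ terms and a Gaussian start, a parallel version of ALS comes within a $\mathrm{poly}(r)$ factor of the best rank-$r$ approximation, provided that approximation is well conditioned. We ask whether a generic start is the right one, and show that in the worst case it is not. For every initialization that has a density, and every $k$ below the ambient dimension, the approximation ratio of ALS is unbounded, already for $r=2$ and however long it runs. In contrast, suppose one initial factor matrix consists of *repeated* orthonormal columns. Then a single sweep of unmodified ALS with $k=O(r^2/\varepsilon^2)+\mathrm{poly}(1/\varepsilon)$ terms is a $(1+\varepsilon)$-approximation in expectation on every third-order tensor. The analysis rests on a comparison between the randomized SVD and ridge regression that holds for every spectrum.

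## 1 Introduction

Iterative methods for non-convex problems are usually started from independent random parameters. A generic starting point avoids coincidences between parameters, and such coincidences are expected to do harm. In an overparameterized model, giving two components the same starting value also seems to waste one of them.

We examine this convention for low-rank tensor approximation. Given $T\in\mathbb R^{n\times n\times n}$, one looks for matrices $X,Y,Z\in\mathbb R^{n\times k}$, with columns $x_i,y_i,z_i$, that make the loss

$$\Big\|T-\sum_{i=1}^k x_i\otimes y_i\otimes z_i\Big\|_F^2 \tag{1}$$

small. ALS [Har70, CC70] minimizes (1) over $X$, $Y$ and $Z$ in turn. The benchmark is $\mathrm{OPT}_r$, the infimum of (1) with $r$ terms, and the algorithm may use $k>r$ terms.

The work of [ASV25] proves an approximation guarantee for a version of ALS that updates the three matrices in parallel. From a Gaussian start with $k=\Theta(r^2)$, it reaches loss $\mathrm{poly}(r)\cdot\mathrm{OPT}_r$. This requires the factor matrices of the rank-$r$ approximation to have condition number $\mathrm{poly}(r)$, and $n$ to be a large power of $k$. The proof shows that the randomness of the start survives the first iteration, which suggests that more randomness can only help.

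**Question.** *Is there an initialization, chosen without looking at the input, that makes ALS competitive with $\mathrm{OPT}_r$ on every tensor with $k$ independent of $n$? Can such an initialization be generic?*

The answers are yes and no, respectively.

- Keep $Y$ Gaussian, and let $Z$ consist of $m$ random orthonormal vectors, each repeated $m$ times. With $m=O(r/\varepsilon+\varepsilon^{-7})$, one sweep of standard ALS has expected loss at most $(1+\varepsilon)\mathrm{OPT}_r$ on every tensor.
- No initialization with a density has a finite worst-case approximation ratio when $2\le k<n$, even against $\mathrm{OPT}_2$ and with unlimited iterations. For the Gaussian start, a polynomial condition number is enough to cause this.
- For tensors of any fixed order $q$, repeated columns give a $(q-1+\varepsilon)$-approximation in one sweep with $k=O_{q,\varepsilon}(r^{q-1})$.

Repeated columns split the first two updates into $m$ matrix problems, one for each of $m$ random slices of $T$. On each slice ALS computes a randomized SVD, whose error does not depend on conditioning. The third update reassembles the slices. This argument alone loses a factor of two, because it pays for the noise once within the slices and once when they are reassembled. Most of our work goes into removing that factor. We show that the mean residual of a randomized SVD is close to an odd, $1$-Lipschitz function of its input, so that the noise counted twice cancels by symmetry.

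### 1.1 Related Work

**Overparameterized iterative algorithms.** The closest work is [ASV25]. For fixed $\varepsilon$ we keep its width $O(r^2)$ and improve its factor from $\mathrm{poly}(r)$ to $1+\varepsilon$. We also drop its assumptions on conditioning and on $n$, and treat the usual sequential ALS. The price is a different initialization, and Theorem 2.2 shows that this price is unavoidable. Earlier, [WWL+20] analyzed overparameterized gradient descent, and [CLL20] proved one-sweep convergence of overparameterized ALS in the tensor ring format. Whether $o(r^2)$ terms suffice for exactly low-rank tensors is a separate problem, posed in [ASV26] and studied in [ZTY+26].

**Other analyses of ALS.** Convergence under nondegeneracy or incoherence assumptions is studied in [Usc12, HINW25]. Sharan and Valiant [SV17] observed that many ALS components can chase the same heavy term, and modified the updates to prevent this. Our hard instance exploits the same tendency. The connection between matrix ALS and the randomized SVD [HMT11] is known [STT17].

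**Other approximation algorithms.** Guarantees for arbitrary tensors are known for spectral and sketching algorithms. The work of [BCV14] obtains a constant factor, and [SWZ19, Theorem 1.1] obtains $1+\varepsilon$ with rank $O(r^2/\varepsilon^2)$. We do not improve on that algorithm. We show that plain ALS attains the same rank, up to an additive $\mathrm{poly}(1/\varepsilon)$. Our reassembly step is a form of sketched regression [Sar06], and the factor $q-1$ at higher orders arises as it does for the tensor-train SVD [Ose11].

**Random projections and ridge regression.** The principle that an expected Gaussian projection behaves like a ridge filter is not ours. It is proved in [DLLM20] when the stable rank of the matrix exceeds the sketch size; see also [CM24]. Our slices can have stable rank close to one, so we prove a version that needs no assumption on the spectrum.

## 2 Algorithm, Results, and Preliminaries

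Write $T_{(j)}$ for the $n\times n^2$ flattening of $T$ along mode $j$, $\odot$ for the Khatri–Rao product, and $\dagger$ for the pseudoinverse. One *sweep* of ALS performs, in order,

$$X\leftarrow T_{(1)}(Y\odot Z)^{\dagger\top},\qquad Y\leftarrow T_{(2)}(X\odot Z)^{\dagger\top},\qquad Z\leftarrow T_{(3)}(X\odot Y)^{\dagger\top}. \tag{2}$$

Each update solves a least squares problem, so the loss never increases. We work in exact arithmetic.

---

**Algorithm 1** ALS with repeated columns

**Require:** a tensor $T\in\mathbb R^{n\times n\times n}$ and an integer $m\le n$

1. Set $k=m^2$, and split the $k$ columns into $m$ blocks of size $m$.
2. Draw $Y=[Y_1\ \cdots\ Y_m]$ with independent $\mathcal N(0,1)$ entries.
3. Draw uniformly random orthonormal vectors $w_1,\dots,w_m\in\mathbb R^n$.
4. Set every column in block $\ell$ of $Z$ equal to $w_\ell$.
5. Run one or more sweeps (2).

---

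**Theorem 2.1** (Repeated columns succeed on every tensor). *There is a universal constant $C$ with the following property. Let $r\ge1$, $\varepsilon\in(0,1)$ and $m=\min\{n,\lceil C(r/\varepsilon+\varepsilon^{-7})\rceil\}$. For every $T\in\mathbb R^{n\times n\times n}$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\Big\|T-\sum_{i=1}^k x_i\otimes y_i\otimes z_i\Big\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_r .$$

The proof competes with the larger class of tensors of multilinear rank at most $r$. Against that benchmark every algorithm needs $k=\Omega(r^2)$, by counting the parameters of an $r\times r\times r$ tensor.

The starting point of Algorithm 1 lies in a set of measure zero. This is necessary.

**Theorem 2.2** (Generic initializations fail). *Let $2\le k<n$, $M\ge1$ and $\delta\in(0,1)$. Let the initial pair $(Y,Z)$ be drawn from any distribution with a density on $\mathbb R^{n\times k}\times\mathbb R^{n\times k}$. There is a tensor $T$ with $\mathrm{OPT}_2>0$ such that, with probability at least $1-\delta$, every iterate of (2) has loss at least $M\cdot\mathrm{OPT}_2$.*

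For the Gaussian start, the hard tensor is a small perturbation of two orthogonal rank-one terms whose weights differ by a factor $\mathrm{poly}(Mn/\delta)$. Appendix B gives quantitative forms of both theorems and the extension to higher orders.

### 2.1 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $x_\pm=\max\{\pm x,0\}$. For an orthogonal projector $P$, we put $P^\perp=I-P$. The letter $C$ denotes universal constants that may change from line to line.

For $g\in\mathbb R^n$, the *slice* of $T$ in direction $g$ is the matrix $T(g)=\sum_c g_cT_{:,:,c}$. We identify $T$ with the linear map $g\mapsto T(g)$, so $TA$ is the tensor with slices $T(Ag)$. A tensor has *multilinear rank at most $r$* if each of its mode flattenings has rank at most $r$. These tensors form a closed set containing all tensors of rank at most $r$. We write $\nu_r(T)\le\mathrm{OPT}_r$ for the squared distance from $T$ to this set.

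For a matrix $N$ with singular values $s_1\ge s_2\ge\cdots$ and $\lambda>0$, define the ridge residual and the effective dimension by

$$h_\lambda(N)=\lambda(NN^\top+\lambda I)^{-1}N,\qquad d_\lambda(N)=\sum_i\frac{s_i^2}{s_i^2+\lambda}.$$

## 3 Analysis of the Algorithm

Put $g_\ell=\sqrt n\,w_\ell$, so that $\mathbb E\,g_\ell g_\ell^\top=I$. Let $P_\ell$ project onto the column span of $T(g_\ell)Y_\ell$, where $Y_\ell$ always denotes the initial Gaussian block.

**Lemma 3.1.** *For all $c_1,\dots,c_m\in\mathbb R^n$, the loss after one sweep is at most $\|T-\sum_\ell P_\ell T(g_\ell)\otimes c_\ell\|_F^2$.*

*Proof.* The $w_\ell$ are orthonormal. So, while $Z$ has its initial value, the loss at blocks $X'_\ell,Y'_\ell$ equals $\sum_\ell\|T(w_\ell)-X'_\ell Y_\ell'^\top\|_F^2$ plus a constant. The first update therefore gives $X'_\ell=T(w_\ell)Y_\ell^{\dagger\top}$, whose column span is the range of $P_\ell$. The second gives $X'_\ell Y_\ell'^\top=P_\ell T(w_\ell)$. The third does at least as well as setting every column in block $\ell$ of $Z$ to $\sqrt n\,c_\ell$. $\square$

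If $m=n$, every slice is fitted exactly and the $w_\ell$ form a basis, so the loss is zero almost surely.

In general, write $T=L+E$, where $L$ has multilinear rank at most $r$ and $\|E\|_F^2=\nu:=\nu_r(T)$. Fix a subspace $V$ of dimension $p\le m/2$ such that $L(u)=0$ for all $u\perp V$, and let $\Pi$ project onto $V$. Split $g_\ell=v_\ell+u_\ell$ with $v_\ell=\Pi g_\ell$, and define

$$R_\ell=P_\ell^\perp T(g_\ell),\qquad \Sigma=\frac1m\sum_\ell v_\ell v_\ell^\top,\qquad B=\frac1m\sum_\ell\big(R_\ell-E(u_\ell)\big)\otimes v_\ell .$$

We regard $\Sigma$ as an operator on $V$, where it is almost surely invertible.

Choose $c_\ell=\Sigma^{-1}v_\ell/m$. Then $\sum_\ell T(v_\ell)\otimes c_\ell=T\Pi$. Since $P_\ell T(g_\ell)=T(v_\ell)+E(u_\ell)-R_\ell$, the residual in Lemma 3.1 is $E\Pi^\perp+B\Sigma^{-1}$. These two terms are orthogonal, so

$$\text{loss}\ \le\ \|E\Pi^\perp\|_F^2+\|B\Sigma^{-1}\|_F^2. \tag{3}$$

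When $m\gg p$, the last term is close to $\|\mathbb EB\|_F^2$. The standard randomized SVD bound shows that this is at most about $\|E\|_F^2$, which gives a factor of two. To prove Theorem 2.1 we must bound it by about $\|E\Pi\|_F^2$. This is the subject of the next section.

A generic start fails for the following reason. Let $T$ consist of a heavy term, a light term, and much smaller noise that shares its second factor with the heavy term. The first sweep aligns every column of $Y$ with that shared factor. From then on ALS effectively sees one matrix slice, and spends its $k$ terms fitting the noise in it. Its overlap with the light term tends to zero. Appendix C.4 makes this precise.

## 4 Bias Bound through Implicit Ridge Regularization

Let $g=v+u$ be distributed as $g_1$. We need to show that the noise $E(u)$ contributes almost nothing to the *mean* residual of the slice

$$T(g)=L(v)+E(v)+E(u).$$

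Given $v$, this noise is symmetric about zero. That does not suffice, since the residual depends nonlinearly on the slice. The following theorem identifies the nonlinearity.

**Theorem 4.1.** *Let $r\ge 1$ and $m\ge Cr$. Let $N$ be an $n\times n$ matrix with $\sum_{i>r}s_i^2\le\theta$. Let $P$ project onto the column span of $N\Omega$, where $\Omega$ is an $n\times m$ standard Gaussian matrix. For every $\lambda>0$,*

$$\big\|\mathbb E[P^\perp N]-h_\lambda(N)\big\|_F^2\le\frac{C\theta}{\sqrt m}+\lambda\big(m-d_\lambda(N)\big)_++\frac{2\theta}{m}\big(d_\lambda(N)-m\big)_+ .$$

The error does not grow with the $r$ largest singular values. The proof uses an exact identity, obtained by rotating two rows of $\Omega$ into each other.

Three observations then give the bias bound.

1. If $V$ contains the main directions of $E$, then $d_\lambda(T(g))$ hardly depends on $u$. A single $\lambda=\lambda(v)$ therefore serves for most $u$.
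2. Adding $L(v)$ changes $h_\lambda$ by a matrix of rank $O(r)$ and norm $O(\sqrt\lambda)$, however large $L$ is.
3. The map $h_\lambda$ is odd and $1$-Lipschitz. Hence the average of $h_\lambda(E(v)+E(u))$ and $h_\lambda(E(v)-E(u))$ has Frobenius norm at most $\|E(v)\|_F$.

Since $\mathbb E\|E(v)\|_F^2=\|E\Pi\|_F^2$, this is the estimate that (3) requires. Full proofs are in Appendix C.

## 5 Conclusion

Unmodified ALS is a $(1+\varepsilon)$-approximation algorithm for all third-order tensors with $O_\varepsilon(r^2)$ terms, provided that it starts from a suitable singular distribution. No distribution with a density can take its place.

We have not optimized the term $\varepsilon^{-7}$, and we obtain only a constant factor for orders above three. We also do not analyze rounding. Theorem 2.2 shows that the accuracy needed in the starting point must depend on the input, and it would be useful to determine this dependence.

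## References

- [ASV25] D. Arvanitakis, V. Srinivas, A. Vijayaraghavan. Guarantees for alternating least squares in overparameterized tensor decomposition. NeurIPS, 2025.
- [ASV26] D. Arvanitakis, V. Srinivas, A. Vijayaraghavan. Open problem: How much overparametrization is needed for ALS in tensor decomposition? COLT, 2026.
- [BCV14] A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. COLT, 2014.
- [CC70] J. D. Carroll, J.-J. Chang. Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart–Young" decomposition. Psychometrika, 1970.
- [CLL20] Z. Chen, Y. Li, J. Lu. Tensor ring decomposition: optimization landscape and one-loop convergence of alternating least squares. SIAM J. Matrix Anal. Appl., 2020.
- [CM24] C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist., 2024.
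- [DLLM20] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020; arXiv:2006.10653.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
- [Gro96] H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge, 1996.
- [Har70] R. Harshman. Foundations of the PARAFAC procedure. UCLA Working Papers in Phonetics, 1970.
- [HINW25] N. Hu, M. Iwen, D. Needell, R. Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037.
- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- [Ose11] I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.
- [Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS, 2006.
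- [STT17] A. Szlam, A. Tulloch, M. Tygert. Accurate low-rank approximations via a few iterations of alternating least squares. SIAM J. Matrix Anal. Appl., 2017.
- [SV17] V. Sharan, G. Valiant. Orthogonalized ALS. ICML, 2017.
- [SWZ19] Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. SODA, 2019; arXiv:1704.08246.
- [Usc12] A. Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. SIAM J. Matrix Anal. Appl., 2012.
- [WWL+20] X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge. Beyond lazy training for over-parameterized tensor decomposition. NeurIPS, 2020.
- [ZTY+26] D. Zhang, X. Tang, X. Yin, X. Chen, J. Qian, D. Zou. VALG: An agentic system for ML theory research. arXiv:2608.13060.

# A More Preliminaries

**Fact A.1** ([HMT11, Propositions 10.1, 10.3, A.3], [DS01, Theorem II.13]). *Let $G$ be an $m\times p$ standard Gaussian matrix and $A$ a fixed matrix. For $x>0$,*

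$$\mathbb P\big(\|AG\|>\|A\|_F+\|A\|(\sqrt p+x)\big)\le e^{-x^2/2}.$$

*If $2\le p\le m$, then also*

$$\mathbb P\big(\sigma_{\min}(G)<\sqrt m-\sqrt p-x\big)\le e^{-x^2/2},\qquad \mathbb P\Big(\|G^\dagger\|>\frac{e\sqrt m\,x}{m-p+1}\Big)\le x^{-(m-p+1)}.$$

Integrating these tails gives two consequences for $2\le p\le m/2$ and $m\ge80$. The $L^{32}$ norm of $\|G^\dagger\|$ is at most $C/\sqrt m$. The $L^{16}$ norm of $\|G^\top G/m-I\|$ is at most $C\sqrt{p/m}$.

**Fact A.2** ([HMT11, Theorem 9.1 and proof of Theorem 10.5]). *Let $P$ project onto the column span of $N\Omega$, where $\Omega$ is standard Gaussian with $m$ columns. For $2\le j\le m-2$, put $N_2=\mathrm{diag}(s_i)_{i>j}$. Then*

$$\mathbb E\|P^\perp N\|_F^2\le\Big(1+\frac j{m-j-1}\Big)\|N_2\|_F^2,\qquad \|P^\perp N\|\le\|N_2\|+\|N_2\Omega_2\|\,\|\Omega_1^\dagger\|\quad\text{a.s.}$$

*Here $\Omega_1$ and $\Omega_2$ are the first $j$ and the remaining rows of $\Omega$, in the basis of right singular vectors of $N$.*

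We use two standard facts about spheres. First, let $g$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Then every linear map $A$ satisfies

$$\mathbb E|Ag|^2=\|A\|_F^2,\qquad \mathbb E|Ag|^4\le3\|A\|_F^4. \tag{4}$$

Second, on a sphere of radius $R$ in $\mathbb R^{n'}$, the Poincaré inequality states that $\mathrm{Var} f\le\frac{R^2}{n'-1}\mathbb E|\nabla f|^2$.

**Lemma A.3** (Random frames). *In the notation of Section 3, suppose $2\le p\le m/2$ and $m\ge80$.*

1. *Both $\|\Sigma-I\|$ and $\|\Sigma^{-1}-I\|$ have $L^8$ norm at most $C\sqrt{p/m}$.*
2. *For every square-integrable vector-valued function $\phi$,*
$$\mathbb E\Big|\frac1m\sum_\ell\phi(g_\ell,Y_\ell)-\mathbb E\phi\Big|^2\le\frac2m\,\mathbb E|\phi|^2.$$

*Proof.* Let $G$ be an $n\times p$ standard Gaussian matrix and $G'$ its first $m$ rows. Put $A=G^\top G/n$ and $A'=G'^\top G'/m$. The $m\times p$ corner of a Haar orthogonal matrix has the law of $G'(G^\top G)^{-1/2}$. So we may take $\Sigma=A^{-1/2}A'A^{-1/2}$.

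The symmetric matrices $\Sigma-I$ and $\Sigma^{-1}-I$ are then similar to $A^{-1}(A'-A)$ and $A'^{-1}(A-A')$. Part 1 follows from Fact A.1 and Cauchy–Schwarz.

For part 2, note that $f\mapsto\mathbb E[f(g_2)\mid g_1]$ is the spherical Radon transform. On spherical harmonics of odd degree it vanishes. On those of degree $2j$ it acts as the scalar $\prod_{i=1}^{j}\frac{-(2i-1)}{n+2i-3}$ [Gro96, Section 3.4]. Its norm on mean-zero functions is therefore $1/(n-1)$.

Apply this to each coordinate of $\mathbb E_Y\phi(\cdot,Y)-\mathbb E\phi$. Each cross term in the variance of the sum is then at most $\mathbb E|\phi|^2/(n-1)$. Since $m\le n$, the claim follows. $\square$

**Lemma A.4** (Ridge residual). *The map $h_\lambda$ is odd and $1$-Lipschitz in Frobenius norm, and $\|h_\lambda(N)\|\le\sqrt\lambda/2$. If $N-N'$ has rank at most $r$, then $h_\lambda(N)-h_\lambda(N')$ has rank at most $3r$.*

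*Proof.* The function $f(x)=\lambda x/(x^2+\lambda)$ is odd, $1$-Lipschitz, and bounded by $\sqrt\lambda/2$. For symmetric matrices $A,A'$ with eigenpairs $(a_i,x_i)$ and $(a_j',x_j')$,

$$\|f(A)-f(A')\|_F^2=\sum_{i,j}\big(f(a_i)-f(a_j')\big)^2\langle x_i,x_j'\rangle^2\le\|A-A'\|_F^2 .$$

Apply this to symmetric dilations: $f$ sends $\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$ to the dilation of $h_\lambda(N)$. For the last claim, $NN^\top-N'N'^\top$ has rank at most $2r$. So does the difference of the two inverses in the definition of $h_\lambda$, and the remaining factor adds at most $r$. $\square$

# B Formal statements of the theorems

**Theorem B.1** (Third-order tensors). *There is a universal constant $C$ such that, whenever $Cr\le m\le n$, the loss of Algorithm 1 after one sweep satisfies*

$$\mathbb E[\mathrm{loss}]\le\Big(1+\frac{Cr}{m}+\frac{C}{m^{1/7}}\Big)\nu_r(T)\qquad\text{for every }T.$$

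Together with the case $m=n$ in Section 3, this implies Theorem 2.1.

For a tensor of order $q\ge2$, a sweep updates factors $1,\dots,q$ in order. Take $k=m^{q-1}$, with columns indexed by $(\ell_2,\dots,\ell_q)\in[m]^{q-1}$. Initialize the second factor with independent standard Gaussians. For each $j\ge3$, draw independently a uniformly random orthonormal frame $w^{(j)}_1,\dots,w^{(j)}_m$. Set column $(\ell_2,\dots,\ell_q)$ of factor $j$ equal to $w^{(j)}_{\ell_j}$.

**Theorem B.2** (Higher orders). *If $Cr\le m\le n$, then for every $T\in(\mathbb R^n)^{\otimes q}$, one sweep from this initialization gives*

$$\mathbb E[\mathrm{loss}]\le(q-1)\big(1+C\sqrt{r/m}\big)^{q-1}\nu_r(T).$$

For the lower bound, fix $2\le k<n$ and $M\ge1$. Write $*$ for the index $k+1$. For $\sigma>0$, put $\mu=\sqrt{Mk}\,\sigma$ and

$$T_\sigma=e_1^{\otimes3}+\mu\,e_*^{\otimes3}+\sigma\sum_{j=2}^ke_j\otimes e_1\otimes e_j .$$

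Dropping the last sum shows that $\mathrm{OPT}_2\le\mu^2/M$. The first flattening has rank $k+1\ge3$, so $\mathrm{OPT}_2>0$.

**Theorem B.3** (Generic initializations). *For Lebesgue-almost every initial pair $(Y,Z)$ there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, every iterate of (2) on $T_\sigma$ has loss at least $\mu^2$. For a standard Gaussian pair, one can take $\sigma_0=(\delta/(Mn))^C$ with probability at least $1-\delta$.*

This implies Theorem 2.2: under any density, $\mathbb P(\sigma\le\sigma_0)\to1$ as $\sigma\to0$.

# C Analysis and Proofs

## C.1 Mean residual of the randomized SVD

**Proof of Theorem 4.1.** If $N$ has rank at most $m$, then $P^\perp N=0$ almost surely. In that case

$$\|h_\lambda(N)\|_F^2\le\lambda\sum_{s_i>0}\frac{\lambda}{s_i^2+\lambda}\le\lambda\big(m-d_\lambda(N)\big),$$

as required.

Otherwise, by rotational invariance we may restrict to the singular subspaces of $N$. So assume $N=\mathrm{diag}(s_i)$ with all $s_i>0$. Then $\mathrm{tr}P=m$, and $\mathbb EP$ is diagonal by sign symmetry. Put

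$$\pi_i=\mathbb EP_{ii},\qquad \rho=\|P^\perp N\|_F^2=\sum_js_j^2P^\perp_{jj},\qquad\lambda_0=\frac{\mathbb E\rho}{m}.$$

Fact A.2 with $j=2r$ gives $0<\lambda_0\le2\theta/m$.

*Step 1: $\rho$ concentrates.* Let $P'$ be the projector obtained by deleting one column of $\Omega$. Then $P-P'=xx^\top$ for a unit vector $x$ orthogonal to the range of $P'$. Hence

$$0\le\|P'^\perp N\|_F^2-\rho=|N^\top x|^2\le\|P'^\perp N\|^2 .$$

The Efron–Stein inequality gives $\mathrm{Var}\,\rho\le m\,\mathbb E\|P'^\perp N\|^4$.

Apply the second bound of Fact A.2 to $P'$, with $j=\lfloor m/3\rfloor$. Here $\|N_2\|_F^2\le\theta$ and $\|N_2\|^2\le\theta/(j+1-r)\le C\theta/m$. By Fact A.1, the independent variables $\|N_2\Omega_2\|$ and $\|\Omega_1^\dagger\|$ have $L^4$ norms at most $C\sqrt\theta$ and $C/\sqrt m$. Therefore

$$\mathrm{Var}\,\rho\le C\theta^2/m .$$

*Step 2: an exact identity.* Fix $i\ne j$ and let $A=e_ie_j^\top-e_je_i^\top$. The matrix $e^{tA}\Omega$ has the law of $\Omega$. Moreover $Ne^{tA}\Omega=e^{tF}N\Omega$, where

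$$F=NAN^{-1}=\frac{s_i}{s_j}e_ie_j^\top-\frac{s_j}{s_i}e_je_i^\top .$$

Along this flow the projector has derivative $P^\perp FP+PF^\top P^\perp$. This derivative is bounded and the law of $P$ is constant, so the derivative has mean zero. Its $(i,j)$ entry, multiplied by $s_is_j$, gives

$$s_i^2\,\mathbb E\big[P^\perp_{ii}P_{jj}-P_{ij}^2\big]=s_j^2\,\mathbb E\big[P_{ii}P^\perp_{jj}-P_{ij}^2\big].$$

This also holds trivially for $j=i$. Summing over $j$,

$$m\,s_i^2(1-\pi_i)=\mathbb E[P_{ii}\,\rho]+\sum_j(s_i^2-s_j^2)\,\mathbb EP_{ij}^2 . \tag{5}$$

Since $\sum_{j\ne i}P_{ij}^2=P_{ii}P_{ii}^\perp$, we have $\sum_{i,j}|s_i^2-s_j^2|P_{ij}^2\le2\rho$. Define $\Delta_i=s_i^2(1-\pi_i)-\lambda_0\pi_i$. By (5), $\mathrm{tr}P=m$, and Step 1,

$$\Delta:=\sum_i|\Delta_i|\le\mathbb E|\rho-\mathbb E\rho|+2\lambda_0\le C\theta/\sqrt m .$$

*Step 3: changing $\lambda_0$ to $\lambda$.* Put $\delta_i=s_i^2/(s_i^2+\lambda)-\pi_i$. The quantity to be bounded is $\sum_is_i^2\delta_i^2$. We have

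$$|\delta_i|\le1,\qquad\sum_i\delta_i=d_\lambda(N)-m,\qquad(s_i^2+\lambda)\delta_i=\Delta_i+(\lambda_0-\lambda)\pi_i .$$

Multiplying the last identity by $\delta_i$ and summing gives

$$\sum_is_i^2\delta_i^2\le\Delta+(\lambda_0-\lambda)\sum_i\pi_i\delta_i . \tag{6}$$

If $\lambda\ge\lambda_0$, then $(\delta_i)_+\le|\Delta_i|/\lambda$. The last term of (6) is then at most

$$\lambda\sum_i(\delta_i)_-\le\Delta+\lambda\big(m-d_\lambda(N)\big).$$

If $\lambda<\lambda_0$, then $\delta_i\ge s_i^2/(s_i^2+\lambda_0)-\pi_i=\Delta_i/(s_i^2+\lambda_0)$, so $(\delta_i)_-\le|\Delta_i|/\lambda_0$. The last term of (6) is then at most

$$\lambda_0\sum_i(\delta_i)_+\le\Delta+\lambda_0\big(d_\lambda(N)-m\big).$$

Both cases give the theorem. $\square$

## C.2 Bias bound

Let $t\ge1$ be an integer with $p=r+t\le m/2$. Choose $V$ of dimension $p$ containing the third-mode span of $L$ and the top $t$ right singular vectors of the map $g\mapsto E(g)$. Then

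$$L(u)=0\quad\text{and}\quad\|E(u)\|_F\le\tau|u|\qquad\text{for all }u\perp V,\quad\text{where }\tau=\sqrt{\nu/t}.$$

**Lemma C.1** (Bias). *For this $V$ and $m\ge Cr$,*

$$\|\mathbb EB\|_F^2\le\|E\Pi\|_F^2+C\nu\big(r/m+t^{-1/6}\big).$$

*Proof.* If $\nu=0$, every slice has rank at most $r$ and $B=0$. So assume $\nu>0$.

Write $g=v+u$ for $g_1$, and $\mathbb E_v$ for expectation given $v$. Given $v$, the vector $u$ is uniform on a sphere of radius at most $\sqrt n$ in $V^\perp$. Put

$$\bar R(g)=\mathbb E[R_1\mid g],\qquad b(v)=\mathbb E_v\bar R(g).$$

Since $\mathbb E_vE(u)=0$, we have $\mathbb EB=\mathbb E[b(v)\otimes v]$. The coordinates of $v$ in an orthonormal basis of $V$ are orthonormal in $L^2$. Bessel's inequality therefore gives

$$\|\mathbb EB\|_F^2\le\mathbb E\|b(v)\|_F^2 . \tag{7}$$

*Choice of $\lambda$.* Let $\beta=\nu t^{-1/3}$. Define $\lambda=\lambda(v)>0$ by

$$\mathbb E_v\,d_\lambda(T(g))+\beta/\lambda=m .$$

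The left side decreases continuously from $\infty$ to $0$, so there is a unique solution. Put $f=\lambda\,d_\lambda(T(g))$ and $\theta=\|E(g)\|_F^2$. By construction $\mathbb E_vf=m\lambda-\beta$.

The slice $L(g)$ has rank at most $r$. By Eckart–Young, $\sum_{i>r}s_i(T(g))^2\le\theta$, and so $f\le r\lambda+\theta$. It follows that

$$m\lambda\ge\beta,\qquad\mathbb E\lambda\le\frac{\nu+\beta}{m-r}\le\frac{4\nu}m. \tag{8}$$

*Replacing $\bar R$ by $h_\lambda$.* The gradient of $N\mapsto\lambda d_\lambda(N)$ is $2\lambda^2(NN^\top+\lambda I)^{-2}N$. Its squared Frobenius norm is at most $4\lambda d_\lambda(N)$. So $|\nabla_uf|^2\le4\tau^2f$. As $p\le n/2$, the Poincaré inequality gives

$$\mathbb E_v(f-\mathbb E_vf)^2\le16\tau^2m\lambda .$$

Now $\lambda(m-d_\lambda(T(g)))=\beta+\mathbb E_vf-f$. By Theorem 4.1 and Cauchy–Schwarz,

$$\mathbb E_v\|\bar R(g)-h_\lambda(T(g))\|_F^2\le\frac{C\,\mathbb E_v\theta}{\sqrt m}+\beta+4\tau\sqrt{m\lambda}+\frac{8\tau(\mathbb E_v\theta^2)^{1/2}}{\sqrt{m\lambda}} .$$

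Put $a(v)=\mathbb E_vh_\lambda(T(g))$. Average over $v$, using Jensen's inequality, (4) and (8):

$$\mathbb E\|b(v)-a(v)\|_F^2\le C\Big(\frac\nu{\sqrt m}+\beta+\tau\sqrt\nu+\frac{\tau\nu}{\sqrt\beta}\Big)\le C\nu t^{-1/3}. \tag{9}$$

*Cancelling the noise.* Define

$$A'=\tfrac12\sum_{\pm}h_\lambda\big(L(v)+E(v)\pm E(u)\big),\qquad A=\tfrac12\sum_\pm h_\lambda\big(E(v)\pm E(u)\big).$$

By the symmetry $u\mapsto-u$, we have $a(v)=\mathbb E_vA'$. Since $h_\lambda$ is odd,

$$2A=h_\lambda\big(E(u)+E(v)\big)-h_\lambda\big(E(u)-E(v)\big).$$

Lemma A.4 therefore gives $\|A\|_F\le\|E(v)\|_F$. The same lemma shows that $A'-A$ has rank at most $6r$ and that $\|A'\pm A\|\le\sqrt\lambda$. Thus

$$\|A'\|_F^2=\|A\|_F^2+\langle A'-A,A'+A\rangle\le\|E(v)\|_F^2+6r\lambda .$$

By Jensen's inequality and (8), $\mathbb E\|a(v)\|_F^2\le\|E\Pi\|_F^2+24r\nu/m$. Combine this with (9) by the triangle inequality in $L^2$, and apply (7). $\square$

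## C.3 Reassembling the slices

**Lemma C.2** (Fluctuations). *Suppose $2\le p\le m/2$ and $m\ge80$. Let $D_\ell=\phi(g_\ell,Y_\ell)$ be tensor-valued, where $\mathbb E_Y\|\phi(g,Y)\|_F^2\le\psi(g)$ and $\mathbb E\psi^2\le C\nu^2$. Then $B=\frac1m\sum_\ell D_\ell\otimes v_\ell$ satisfies*

$$\mathbb E\|B\Sigma^{-1}\|_F^2\le\|\mathbb EB\|_F^2+C\nu p/m .$$

*Proof.* Put $\bar B=\mathbb EB$ and $\Theta=\Sigma^{-1}-I$. Then $B\Sigma^{-1}=\bar B+W$, where $W=(B-\bar B)+B\Theta$. Bessel's inequality gives $\|\bar B\|_F^2\le\mathbb E\psi\le C\nu$.

By Lemma A.3(2) and (4),

$$\mathbb E\|B-\bar B\|_F^2\le\frac2m\,\mathbb E\big[\psi(g_1)|v_1|^2\big]\le C\nu p/m .$$

Also $\|B\|_F^2\le\|\Sigma\|\cdot\frac1m\sum_\ell\|D_\ell\|_F^2$. Condition on the frame, and then apply Hölder's inequality and Lemma A.3(1):

$$\mathbb E\|B\Theta\|_F^2\le\big(\mathbb E\|\Theta\|^8\big)^{1/4}\big(\mathbb E\|\Sigma\|^4\big)^{1/4}\big(\mathbb E\psi^2\big)^{1/2}\le C\nu p/m .$$

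So $\mathbb E\|W\|_F^2\le C\nu p/m$.

Next, $\Theta=-(\Sigma-I)-\Theta(\Sigma-I)$ and $\mathbb E\Sigma=I$, so $\|\mathbb E\Theta\|\le Cp/m$. Hence

$$\|\mathbb EW\|_F=\big\|\bar B\,\mathbb E\Theta+\mathbb E[(B-\bar B)\Theta]\big\|_F\le C\sqrt\nu\,p/m .$$

Expanding $\mathbb E\|\bar B+W\|_F^2$ finishes the proof. $\square$

**Proof of Theorem B.1.** Take $t=\lceil m^{6/7}\rceil$ and choose $V$ as in Appendix C.2. For a large enough constant in the hypothesis $m\ge Cr$, we have $p=r+t\le m/2$ and $m\ge80$.

By Fact A.2 and (4), Lemma C.2 applies to $D_\ell=R_\ell-E(u_\ell)$ with $\psi(g)=4\|E(g)\|_F^2+2\|E(u)\|_F^2$. Together with (3) and Lemma C.1, it gives

$$\mathbb E[\mathrm{loss}]\le\|E\Pi^\perp\|_F^2+\|E\Pi\|_F^2+C\nu\Big(\frac{r+t}m+t^{-1/6}\Big)\le\nu\Big(1+\frac{Cr}m+\frac C{m^{1/7}}\Big).\qquad\square$$

**Proof of Theorem B.2.** We find numbers $\alpha_q\ge1$ such that $\mathbb E[\mathrm{loss}]\le\alpha_q\nu_r(T)$ at order $q$. For $q=2$, a sweep computes the randomized SVD, and Fact A.2 allows $\alpha_2=1+Cr/m$.

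For $q\ge3$, take slices along the last mode and use the notation of Section 3 with $p=2r$. As in Lemma 3.1, the first $q-1$ updates separate into one sweep on each slice $T(w_\ell^{(q)})$. Each of these sweeps starts from the initialization for order $q-1$.

Write $T(g_\ell)-R_\ell$ for $\sqrt n$ times the resulting fit. Since $L(g_\ell)$ has multilinear rank at most $r$, induction gives

$$\mathbb E\big[\|R_\ell\|_F^2\mid g_1,\dots,g_m\big]\le\alpha_{q-1}\|E(g_\ell)\|_F^2 .$$

The derivation of (3) is unchanged. Split $B=B_1-B_2$, where $B_1=\frac1m\sum_\ell R_\ell\otimes v_\ell$.

We have $\|B_1\Sigma^{-1}\|_F^2\le\|\Sigma^{-1}\|\cdot\frac1m\sum_\ell\|R_\ell\|_F^2$. By Lemma A.3(1), (4) and Cauchy–Schwarz, its expectation is at most $\alpha_{q-1}\nu(1+C\sqrt{r/m})$. Since $\mathbb EB_2=0$, Lemma C.2 gives $\mathbb E\|B_2\Sigma^{-1}\|_F^2\le C\nu r/m$.

By (3) and the triangle inequality in $L^2$, we may take $\alpha_q=1+(1+C\sqrt{r/m})\,\alpha_{q-1}$. Solving this recursion proves the theorem. $\square$

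## C.4 Failure of generic initializations

A bar denotes the top $k\times k$ block of a factor matrix, and $D_x$ is the diagonal matrix with diagonal $x$. Let $(Y^0,Z^0)$ be the initial pair, and put $A=(Y^0\odot Z^0)^{\dagger\top}$. Let $\bar A$ consist of rows $(1,1),\dots,(1,k)$ of $A$, and let $a^\top$ be the first of these rows.

Call the pair *$K$-regular* if all of the following quantities exist and are at most $K$:

$$\|Z^0\|,\quad\|(\bar Z^0)^{-1}\|,\quad\|A\|,\quad\|\bar A^{-1}\|,\quad\max_i|a_i|^{-1},\quad\max_i\big|\big((Z^0)^\dagger e_1\big)_i\big|^{-1}.$$

**Lemma C.3** (Regularity). *A standard Gaussian pair is $(n/\delta)^C$-regular with probability at least $1-\delta$. Hence almost every pair is $K$-regular for some $K$.*

*Proof.* Let $y^\top$ be the first row of $Y^0$, and put $U=Y^0\odot Z^0$. Use Fact A.1 and the boundedness of the Gaussian density. With probability at least $1-\delta/2$, the norms of $Y^0$, $Z^0$, $(\bar Z^0)^{-1}$ and $D_y^{-1}$ are all $\mathrm{poly}(n/\delta)$.

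The matrix $\bar Z^0D_y$ is a submatrix of $U$, and $\bar A=\bar Z^0D_y(U^\top U)^{-1}$. This bounds $\|A\|$ and $\|\bar A^{-1}\|$.

For the last two quantities, view column $i$ of $A$ as an $n\times n$ matrix $A_i$. Its law is invariant under left and right rotations, and $\|A_i\|_F\ge1/\|U\|$. Likewise, row $i$ of $(Z^0)^\dagger$ is rotationally invariant and has norm at least $1/\|Z^0\|$.

A uniform unit vector $w$ satisfies $\mathbb P(|\langle w,x\rangle|\le\epsilon|x|/\sqrt n)\le C\epsilon$. Apply this twice to $a_i=(A_i)_{11}$ and once to $((Z^0)^\dagger e_1)_i$, and take a union bound over $i$. $\square$

On input $T_\sigma$, every updated $X$ or $Z$ is supported on rows $1,\dots,k+1$. Every updated $Y$ is supported on rows $1$ and $*$. Let $\xi^\top,\eta^\top,\zeta^\top$ denote row $*$ of $X,Y,Z$, and let $y^\top$ denote the first row of the current $Y$.

Put $S=\mathrm{diag}(1,\sigma,\dots,\sigma)\in\mathbb R^{k\times k}$, and let $\widehat S$ be $S$ padded with zeros to size $n\times n$. If $X\odot Z$ has full column rank, the $Y$ update is

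$$y=(X\odot Z)^\dagger\,\mathrm{vec}(\widehat S),\qquad\eta=\mu\big((X\odot Z)^\top(X\odot Z)\big)^{-1}D_\xi\zeta . \tag{10}$$

**Lemma C.4** (The other two updates). *Suppose that $Y,Z$ have the supports just described, and that $\bar Z$ and $D_y$ are invertible. Put*

$$\gamma=\bar Z^{-\top}\zeta,\qquad J=\bar ZD_\eta D_y^{-1}\bar Z^{-1},\qquad H=I+\gamma\gamma^\top,\qquad\Gamma=H+J^\top HJ .$$

*Then the $X$ update gives*

$$\bar X=S\Gamma^{-1}\bar Z^{-\top}D_y^{-1},\qquad\alpha:=\bar X^{-\top}\xi=\mu S^{-1}J^\top\gamma .$$

*The same formulas, with $(\bar X,\alpha)$ and $(\bar Z,\gamma)$ exchanged, describe the $Z$ update.*

*Proof.* Order the possibly nonzero rows of $Y\odot Z$ as $(1,j)$, $(1,*)$, $(*,j)$, $(*,*)$, where $j\le k$. They form the matrix $F\bar ZD_y$, where $F$ has blocks $I,\gamma^\top,J,\gamma^\top J$. Since $F^\top F=\Gamma$, the transposed pseudoinverse is $F\Gamma^{-1}\bar Z^{-\top}D_y^{-1}$. Multiplication by $T_{(1)}$ extracts $S$ times its first block and $\mu$ times its last. Finally, $T_\sigma$ is symmetric in its first and third modes. $\square$

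**Proof of Theorem B.3.** Suppose the initial pair is $K$-regular, where $K\ge Mn$. By Lemma C.3, it suffices to prove the loss bound for $\sigma\le K^{-C_0}$, where $C_0$ is a large universal constant. We write $O_K(x)$ for a quantity of norm at most $K^Cx$. Note that $\mu=O_K(\sigma)$ and $\mu S^{-1}=O_K(1)$.

*The first sweep.* The $X$ update gives $\bar X=S\bar A$ and $\xi=O_K(\sigma)$. Thus $X=e_1a^\top+O_K(\sigma)$. The vector $\alpha=S^{-1}\bar A^{-\top}\xi$ satisfies

$$\alpha=O_K(1),\qquad S\alpha=O_K(\sigma).$$

Next, $X\odot Z^0=e_1\otimes Z^0D_a+O_K(\sigma)$. The leading term has full column rank, and its pseudoinverse is $O_K(1)$. By (10),

$$y=D_a^{-1}(Z^0)^\dagger e_1+O_K(\sigma),\qquad\eta=O_K(\sigma^2).$$

In particular $D_y^{\pm1}=O_K(1)$.

In the $Z$ update, $J=\bar XD_\eta D_y^{-1}\bar X^{-1}=O_K(\sigma)$. So $\Gamma=I+\alpha\alpha^\top+O_K(\sigma^2)$, and $\Gamma\succeq I$. The matrix $Q=S\Gamma S^{-1}$ therefore satisfies

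$$Q=I+(S\alpha)(S^{-1}\alpha)^\top+O_K(\sigma),\qquad Q^{-1}=I-\frac{(S\alpha)(S^{-1}\alpha)^\top}{1+|\alpha|^2}+O_K(\sigma).$$

Hence $Q^{\pm1}=O_K(1)$ and $Qe_1=e_1+O_K(\sigma)$. Lemma C.4 now gives

$$\bar Z=Q^{-1}\bar A^{-\top}D_y^{-1},\qquad\gamma=O_K(\sigma),\qquad \bar Z^{-1}e_1=D_ya+O_K(\sigma)=(Z^0)^\dagger e_1+O_K(\sigma).$$

Call $(\bar Z,y)$ *$K'$-bounded* if $\|\bar Z^{\pm1}\|$, $\|D_y^{\pm1}\|$ and $\max_i|(\bar Z^{-1}e_1)_i|^{-1}$ are all at most $K'$. Put

$$\omega=\max\{|\gamma|,\ |\eta|/\sigma\}.$$

We have shown that, for some $K_1=K^C$, the state after one sweep is $K_1$-bounded and has $\omega\le K_1\sigma$.

*Later sweeps.* Suppose a sweep starts from a $2K_1$-bounded state with $\omega\le K_1\sigma$. The constants below do not depend on which sweep it is.

In the $X$ update, $J=O_K(\sigma\omega)$ and $\Gamma=I+O_K(\omega^2)$. By Lemma C.4,

$$\bar X=O_K(1),\qquad\bar X^{-1}=O_K(1/\sigma),\qquad\alpha,\ \xi=O_K(\sigma\omega^2).$$

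The first row of $X$ is the transpose of $x=D_y^{-1}\bar Z^{-1}e_1+O_K(\omega^2)$, so $D_x^{-1}=O_K(1)$. The matrix $X\odot Z$ contains $\bar ZD_x$ as a submatrix. It therefore has full column rank and pseudoinverse $O_K(1)$.

We also have $\bar XD_y\bar Z^\top=S\Gamma^{-1}$ and $\zeta=O_K(\omega)$. So $XD_yZ^\top=\widehat S+O_K(\omega)$. By (10), the $Y$ update gives

$$y'=y+O_K(\omega),\qquad\eta'=O_K(\sigma^2\omega^3).$$

In the $Z$ update, $J'=O_K(\sigma\omega^3)$ and $\Gamma'=I+O_K(\sigma^2\omega^4)$. Using $\bar X^{-\top}=S^{-1}\Gamma\bar ZD_y$, we obtain

$$\bar Z'=(S\Gamma'^{-1}S^{-1})\,\Gamma\,\bar ZD_yD_{y'}^{-1}=\bar Z+O_K(\omega),\qquad\gamma'=O_K(\omega^5).$$

Thus the sweep moves $(\bar Z,y)$ by $O_K(\omega)$, and $\omega'=O_K(\omega^3)\le\omega/2$.

*Conclusion.* As long as these estimates apply, the total movement of $(\bar Z,y)$ after the first sweep is bounded by a geometric series with sum $O_K(\sigma)$. For large $C_0$, a movement of this size keeps a $K_1$-bounded state $2K_1$-bounded. By induction the estimates apply to every sweep, and $\omega\to0$.

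The $(*,*,*)$ entry of the model is $\sum_i\xi_i\eta_i\zeta_i$, which therefore tends to zero. The same entry of $T_\sigma$ is $\mu$, so the limiting loss is at least $\mu^2$. Since the loss never increases, it is at least $\mu^2$ at every iterate. $\square$

**Remark C.5** (Parallel updates). The guarantee of [ASV25] is proved at the second iteration of parallel ALS, and $T_\sigma$ defeats that iteration as well. Suppose the pairs $(Y^0,Z^0)$, $(Y^0,X^0)$ and $(X^0,Z^0)$ are $K$-regular.

After one parallel iteration, $\bar X^{-1}$ and $\bar Z^{-1}$ are $O_K(1/\sigma)$. The first rows of all three factors have entries of magnitude at least $K^{-C}$, and $\xi,\eta,\zeta=O_K(\sigma)$. So each of the three Khatri–Rao products has least singular value at least $\sigma K^{-C}$, while its row $(*,*)$ is $O_K(\sigma^2)$.

The projection of $e_*\otimes e_*$ onto the column span of each product is therefore $O_K(\sigma)$. All three candidate losses in the second iteration are at least $(1-O_K(\sigma^2))\mu^2$. We make no claim about later parallel iterations.
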